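# The Price of Decision-Awareness in Actor-Critic: Tight Iteration Complexity and Policy Collapse

Claude

*Autonomous unpublished manuscript*

## Abstract

Decision-aware actor-critic (Vaswani et al., 2023) derives the actor's surrogate and the critic's loss from one lower bound on the return, and ties them together by a trade-off parameter $c$. It is known to reach a neighbourhood of a stationary point, whose size is set by the critic error. We determine how far this guarantee can be improved. For the direct representation with a tabular actor and a possibly non-convex critic class, the neighbourhood can be removed: if the critic error is at most $\sigma$, a suitable $c$ gives an $\varepsilon$-stationary policy in $O(\varepsilon^{-2}+\sigma^2\varepsilon^{-3})$ iterations. We prove a matching $\Omega(\sigma^2\varepsilon^{-3})$ lower bound using four states and one feature. It holds even if $c$ and the step-size are chosen anew at each iteration with full knowledge of the environment. Since the squared advantage loss needs only $O(\varepsilon^{-2})$ iterations, the joint objective is polynomially slower in the worst case. Finally, for each fixed $c>0$, we construct an almost realizable problem on which the method turns a near-optimal policy into a near-worst one, while both standard squared losses improve at every step.

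## 1 Introduction

Actor-critic (AC) methods improve a policy (the actor) using an approximation of its action-values (the critic). When the critic class cannot represent these values, the critic loss decides which errors are tolerated, and hence where the actor moves. The classical choice is least squares. With compatible linear features it yields the natural policy gradient [2, 3], whose convergence has been studied under small transfer error [4] and under ordering conditions on the features [5].

Vaswani et al. [1] instead train both components on a joint lower bound on the return. The resulting *decision-aware* critic loss is asymmetric and depends on a parameter $c$, which also limits the actor's step. They prove convergence to a neighbourhood of a stationary point, and give two-armed bandits on which their loss succeeds and squared losses fail. They leave the adaptive choice of $c$ to future work. This raises three questions. Is the neighbourhood necessary? How much can tuning $c$ achieve? Does the advantage seen in bandits extend to Markov decision processes (MDPs)? To our knowledge, no lower bound on the iteration complexity of the method was known. Our contributions are as follows.

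**Identifying what the method optimizes**: In Sec. 3, we show that each iteration increases a state-wise entropic risk measure. In a bandit, this limits the total loss of return to $O(c)$. In an MDP, the increases can accumulate around a closed loop of policies. We build a four-state family in which a single feature traverses such a loop many times.

**Removing the neighbourhood**: In Sec. 4.1, we reduce the neighbourhood term of [1] from the order of the mean squared critic error to $O(c^2\sigma^4)$. Choosing $c$ small then gives an $\varepsilon$-stationary policy in $O(\varepsilon^{-2}+\sigma^2\varepsilon^{-3})$ iterations, for any number of states and actions.

**A matching lower bound for every tuning**: Our main result (Sec. 4.2) is that $\Omega(\sigma^2\varepsilon^{-3})$ iterations are necessary for every sequence of trade-off parameters and step-sizes. The bound holds with exact action-values and exactly solved subproblems. It separates the method from the squared advantage loss, and shows that the $c^2\sigma^4$ term is tight.

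**Collapse for every fixed $c$**: In Sec. 5, we give an MDP in which one feature approximates the advantages of *all* policies to any prescribed uniform accuracy, yet the method loses almost its entire return. Both negative results extend to the softmax representation.

## 2 Problem Formulation

We consider a finite MDP with rewards $r(s,a)\in[0,1]$, initial distribution $\rho$, discount factor $\gamma\in(0,1)$ and horizon $H:=1/(1-\gamma)$. Action sets may depend on the state. A policy $\pi$ has return $J(\pi)\in[0,H]$, action-values $Q^\pi$, advantages $A^\pi$ and normalized discounted state occupancy $d^\pi$.

We write $\mathbb E_\pi$ for the expectation over $s\sim d^\pi$ and $a\sim\pi(\cdot|s)$. For a function $f$ of state-action pairs, let $\bar f(s,a):=f(s,a)-\sum_{a'}\pi(a'|s)f(s,a')$, and define
$$\langle f,g\rangle_\pi:=\mathbb E_\pi[\bar f\bar g],\qquad \|f\|_\pi^2:=\mathbb E_\pi[\bar f^2],\qquad \|f\|_{4,\pi}^4:=\mathbb E_\pi[\bar f^4].$$
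The span of $f$ is $\mathrm{sp}(f):=\max_{s,a,a'}|f(s,a)-f(s,a')|$.

**The algorithm**: We study Algorithm 1 of [1] with exact action-values and exactly solved inner loops. Until Sec. 5.2, we use the direct representation [1, Prop. 4] and a tabular actor. Given a critic class $\mathcal F$, a full-support policy $\pi_0$ and parameters $c,\eta>0$, iteration $t$ computes
$$f_t\in\arg\min_{f\in\mathcal F}\mathcal L_t(f),\qquad \mathcal L_t(f):=\frac1c\,\mathbb E_{s\sim d^{\pi_t}}\log\mathbb E_{a\sim\pi_t(\cdot|s)}\,e^{c(\bar f-A^{\pi_t})(s,a)},\tag{1}$$
$$\pi_{t+1}(a|s)\propto\pi_t(a|s)\,e^{\zeta f_t(s,a)},\qquad \frac1\zeta:=\frac1\eta+\frac1c.\tag{2}$$
In particular, the joint objective forces $\zeta<c$. The *critic error* is $\sigma_t:=\|Q^{\pi_t}-f_t\|_{4,\pi_t}$.

The two baselines of [1] use the same actor with a different critic loss. **Adv-MSE** minimizes $\|Q^{\pi_t}-f\|_{\pi_t}^2$, and **MSE** minimizes $\mathbb E_{\pi_t}(Q^{\pi_t}-f)^2$.

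**Critic classes**: We call $\mathcal F$ *admissible* if it is non-empty, compact and closed under multiplication by scalars in $[0,1]$, and if $\mathrm{sp}(f)\le H$ for all $f\in\mathcal F$. Suitably bounded linear models, and suitably bounded neural networks with a linear output layer, are admissible. For such classes, $\sigma_t\le2H$.

**Stationarity**: The actor can only move in directions supplied by $\mathcal F$. We therefore measure stationarity by the part of the advantage that $\mathcal F$ can explain:
$$G(\pi):=\max_{f\in\mathcal F}h_\pi(f),\qquad h_\pi(f):=2\langle f,Q^\pi\rangle_\pi-\|f\|_\pi^2=\|Q^\pi\|_\pi^2-\|Q^\pi-f\|_\pi^2 .$$
A policy is *$\varepsilon$-stationary* if $G(\pi)\le\varepsilon^2$. For a linear class that contains the unconstrained least-squares fit, $G=H^{-2}\nabla J^\top F^\dagger\nabla J$. Here the gradient and the Fisher matrix $F$ are those of the log-linear policy with the same features. Thus $H\sqrt G$ is the usual length of the natural gradient.

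## 3 Methodology

We first identify the quantity that one iteration improves (Sec. 3.1), and then construct MDPs in which this quantity is misleading (Sec. 3.2). The proofs are in App. A.

### 3.1 The implicit objective

Define the state-wise entropic risk measure
$$\mathcal E_t(\pi):=-\frac1c\,\mathbb E_{s\sim d^{\pi_t}}\log\mathbb E_{a\sim\pi(\cdot|s)}\,e^{-cQ^{\pi_t}(s,a)}.$$

**Proposition 1.** *If $0\in\mathcal F$, then $\mathcal E_t(\pi_{t+1})\ge\mathcal E_t(\pi_t)$. If in addition $c$ is fixed and the transitions do not depend on the actions, then $J(\pi_t)\ge J(\pi_0)-cH/8$ for all $t$.*

For small $c$, $\mathcal E_t$ is approximately the mean action-value minus $c/2$ times its variance. The method thus gives credit for reducing the variance at a state, in proportion to that state's *current* occupancy. In a bandit the occupancy is fixed, so these credits telescope.

In an MDP, a state can be visited often while its variance falls and rarely while it rises again. Each such cycle earns credit without changing the return. This is the area effect familiar from the nonholonomic integrator in control theory [6]. We place many cycles in a one-parameter policy class by using the classical Bernstein representation of polynomials.

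### 3.2 A family of four-state MDPs

State $0$ is a bandit in which the policy can make real progress. States $1,2,3$ form a *rotor*, whose value stays constant while its occupancies and variances oscillate out of phase.

The parameters are integers $n\ge m\ge6$, numbers $\alpha\in(0,1)$, $\nu\in(0,\frac12]$ and $\mu\in[0,1)$, and an affine function $\chi:[0,1]\to[-\frac23,\frac23]$. Let $\beta:=\gamma/512$, let $\xi$ be a primitive cube root of unity, and set
$$\ell(p):=\frac{1+\mathrm ip/\sqrt m}{\sqrt{1+1/m}},\qquad z(p):=\ell(p)^{m-1},\qquad z_j(p):=\xi^jz(p)\quad(j=1,2,3).$$

Let $B_1,\dots,B_m$ be independent Bernoulli$(p)$ variables with sum $K$, and let $Z_j:=\xi^j\prod_{l<m}\ell(B_l)$. Define
$$U_j(k):=\mathbb E\Big[\tfrac13\big(1+\chi(B_m)\operatorname{Re}Z_j\big)\,\Big|\,K=k\Big],\qquad V_j(k):=\mathbb E\Big[\tfrac12+\beta\operatorname{Im}Z_j\,\Big|\,K=k\Big].$$
These numbers do not depend on $p$. Since $|Z_j|\le1$ and $\sum_jZ_j=0$, we have $U_j(k)\ge\frac19$, $\sum_jU_j(k)=1$ and $V_j(k)\in[\frac14,\frac34]$. Since $\ell$ and $\chi$ are affine,
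$$\mathbb E\,U_j(K)=\tfrac13\big(1+\chi(p)\operatorname{Re}z_j(p)\big),\qquad \mathbb E\,V_j(K)=\tfrac12+\beta\operatorname{Im}z_j(p).\tag{3}$$

We now define the MDP together with a policy $\pi_{[p]}$ for each $p\in(0,1)$. The initial distribution is $\rho(0)=1-\alpha$ and $\rho(j)=\alpha/3$.

- **State $0$** is absorbing. Its actions are pairs $(k,o)\in\{0,\dots,n\}\times\{0,1\}$, with reward $ok/n$. Under $\pi_{[p]}$, $k\sim\mathrm{Bin}(n,p)$ and, independently, $o=0$ with probability $\mu$. If $\mu=0$, we omit the actions with $o=0$.
- **State $j\in\{1,2,3\}$** has actions $(k,j',y)\in\{0,\dots,m\}\times\{1,2,3\}\times\{-1,0,1\}$. Such an action has reward $\nu(1+y)$ and leads to state $j'$. Under $\pi_{[p]}$, $k\sim\mathrm{Bin}(m,p)$. Given $k$, the other two coordinates are independent: $j'$ has probability $U_{j'}(k)$, and each of $y=\pm1$ has probability $V_j(k)/2$.

The only feature is $x(s,a):=k/n$. The critic class is $\{\omega x:|\omega|\le1\}$, which is admissible, or its unconstrained version with $\omega\in\mathbb R$.

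If $\pi_0=\pi_{[p_0]}$ and $f_t=\omega_tx$, then (2) gives $\pi_t=\pi_{[p_t]}$ with
$$\operatorname{logit}p_{t+1}=\operatorname{logit}p_t+\zeta\omega_t/n.\tag{4}$$
The policies $\pi_{[p]}$ form the log-linear class with feature $x$ and base policy $\pi_0$. Tabular and log-linear actors therefore produce the same iterates.

**Proposition 2.** *Fix $p\in(0,1)$ and $c>0$. Let $d_p$ be the occupancy of $\pi_{[p]}$, and define*
$$\lambda:=(1-\alpha)(1-\mu),\quad N:=(1-\alpha)n+\alpha m,\quad \tau:=\min\{c\nu,1\},\quad g_s(q):=\frac{d}{dq}\log\mathbb E_{a\sim\pi_{[q]}(\cdot|s)}e^{-cr(s,a)}.$$

*(a) We have $J(\pi_{[p]})=H(\lambda p+\alpha\nu)$ and $G(\pi_{[p]})=\lambda^2p(1-p)/N$. Adv-MSE selects $\omega=\lambda n/N\in(0,1]$.*

*(b) The loss $\mathcal L(\omega)$ in (1) at $\pi_{[p]}$ is strictly convex and has a minimizer in $\mathbb R$. With $\operatorname{logit}q=\operatorname{logit}p+c\omega/n$,*
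$$n\mathcal L'(\omega)=N(q-p)+q(1-q)S(p,q),\qquad S(p,q):=\sum_{s=0}^3d_p(s)g_s(q).$$

*(c) For $j=1,2,3$ and all $q$, $|g_j(q)|\le\tau^2\sqrt m$. If $|\chi(p)|\ge\frac18$, then*
$$\operatorname{sign}(\chi(p))\sum_{j=1}^3d_p(j)g_j(p)\ge2^{-18}\gamma^2\alpha\tau^2\sqrt m.$$

*(d) For all $q$, $0\le-g_0(q)\le n(e^{c/n}-1)$. If $\mu=\nu^4$ and $q\in[0.1,0.9]$, then $-g_0(q)\le800\,\tau/\nu$.*

The return increases with $p$, but by (b) the method decreases $p$ whenever $S(p,p)>0$. For small $c$ and positive $\chi$, the rotor contributes order $c^2\nu^2\sqrt m$ to $S$, while the bandit contributes order $-c$. Progress therefore requires $c\lesssim1/(\nu^2\sqrt m)$, which in turn makes the actor's step small. The rare actions with $o=0$ ensure that a very large $c$ does not help either.

## 4 Theoretical Guarantees

We give the upper bound in Sec. 4.1 and the lower bound in Sec. 4.2. The proofs are in App. B.

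### 4.1 Convergence without a neighbourhood

Let $D_t:=\mathbb E_{s\sim d^{\pi_t}}\mathrm{KL}(\pi_{t+1}(\cdot|s)\,\|\,\pi_t(\cdot|s))$. The stationarity measure in [1] is $D_t/\zeta^2$, and the next result controls it along with $G$.

**Proposition 3.** *Let $\mathcal F$ be admissible, $c\le1/(256H)$ and $\zeta\le1/(10H^2)$. In every finite MDP,*
$$\frac1T\sum_{t<T}\Big(G(\pi_t)+\frac{D_t}{\zeta^2}\Big)\le\frac4{\zeta T}+\frac{146\,c^2}{T}\sum_{t<T}\sigma_t^4 .$$
*If $c=\eta=\min\{1/(256H^2),\,\varepsilon/(18\sigma^2)\}$ and $\sigma_t\le\sigma$ for all $t$, then $\pi_T$ is $\varepsilon$-stationary for some*
$$T\le\frac{4096H^2}{\varepsilon^2}+\frac{288\,\sigma^2}{\varepsilon^3}.$$
*Adv-MSE with $\zeta=1/(10H^2)$ never decreases the return, and reaches an $\varepsilon$-stationary policy within $20H^2/\varepsilon^2$ iterations.*

In [1, Prop. 3], the neighbourhood term is the average of $\mathcal L_t(f_t)/\zeta$. For small $c$, we have $\mathcal L_t(f_t)\approx\frac c2\|Q^{\pi_t}-f_t\|_{\pi_t}^2$. Since $\zeta<c$, that term does not vanish as $c\to0$. Ours is smaller by a factor $O(c^2H^2)$, because $\sigma_t^4\le4H^2\|Q^{\pi_t}-f_t\|^2_{\pi_t}$. The gain comes from using the optimality of $f_t$, whereas [1] allows an arbitrary critic and more general actors.

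The bound has the usual form for biased gradient methods [7], with a bias of order $c\sigma^2$. The statement about Adv-MSE is the familiar ascent property of natural gradients, included so that both methods are compared under the same assumptions.

### 4.2 A lower bound for every tuning

We now let iteration $t$ use its own pair $(c_t,\eta_t)$ in (1) and (2). The iterations are deterministic, so a statement about all sequences covers every adaptive rule, including rules that know the MDP.

**Proposition 4.** *There is an absolute constant $C$ with the following property. Let $\gamma\in[\frac12,1)$ and $0<C\varepsilon\le\sigma\le1$. There is an instance from Sec. 3.2, with $O(\varepsilon^{-2})$ actions and critic class $\{\omega x:|\omega|\le1\}$, on which every positive sequence $(c_t,\eta_t)$ gives $\sigma_t\le\sigma$ for all $t$. Suppose that $\pi_T$ is $\varepsilon$-stationary, or that $J(\pi_T)\ge\sup_pJ(\pi_{[p]})-H/11$. Then:*

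*(i) At least $\sigma^2/(C\varepsilon^3)$ of the iterations $t<T$ have $c_t\le C\varepsilon/\sigma^2$. In particular, $T\ge\sigma^2/(C\varepsilon^3)$.*

*(ii) If $\eta_t\le1$ for all $t$, then also $T\ge1/(C\varepsilon^2)$.*

*Conclusion (i) also holds for the unconstrained critic class.*

Together, Propositions 3 and 4 show that for $\sigma\le1$ and $\varepsilon\le\min\{\sigma/C,\sigma^2/H^2\}$, the worst-case complexity of the optimally tuned method is
$$\Theta(\sigma^2/\varepsilon^3),$$
with constants independent of $\gamma\in[\frac12,1)$. For fixed $\gamma$ and step-sizes $\eta_t\le1$, it is $\Theta(\varepsilon^{-2}+\sigma^2\varepsilon^{-3})$ throughout the range $\varepsilon\le\sigma/C$.

The new neighbourhood term is also tight. For a fixed $c\le1/\sigma$, apply (i) with $\varepsilon=c\sigma^2/(2C)$. No iteration then has $c\le C\varepsilon/\sigma^2$, so $G(\pi_t)>c^2\sigma^4/(4C^2)$ for all $t$.

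Other hardness results for policy optimization rely on noisy oracles [8] or on offline data and a restricted actor [9]. Proposition 4 concerns one algorithm, but gives it exact on-policy information, an unrestricted actor and a one-dimensional convex critic problem.

## 5 Instantiating the Construction

We next consider a fixed $c$ in the direct representation (Sec. 5.1), and then turn to the softmax representation (Sec. 5.2). The proofs are in App. C.

### 5.1 Direct representation

In bandits, Proposition 1 shows that a small $c$ limits the loss of return. No value of $c$ does so in MDPs, even when the critic class is almost exact.

**Proposition 5.** *For every $\gamma\in(0,1)$, $c>0$ and $\varepsilon\in(0,1)$, there is an instance from Sec. 3.2 with $J(\pi_0)\ge(1-\varepsilon)H$ and $\mathrm{sp}(Q^\pi-x)\le\varepsilon$ for every policy $\pi$. For either critic class and every constant actor step $\zeta>0$:*

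*(i) With the decision-aware loss, $J(\pi_t)$ strictly decreases to a limit of at most $\varepsilon H$, although $\mathcal L_t(f_t)\le c\varepsilon^2/8$ for all $t$.*

*(ii) With Adv-MSE or MSE, $J(\pi_t)$ strictly increases to a limit of at least $(1-\varepsilon)H$.*

*Both conclusions hold from every initial policy $\pi_{[p]}$.*

This reverses the comparison in the bandit examples of [1, Props. 5 and 7]. It is consistent with the improvement guarantee in [1, Prop. 2], which requires a small *relative* critic error.

Convergence to poor policies is known for other updates. It can result from dropping the discount in the state weighting [10], or from greedifying with respect to values that are inaccurate at rarely visited states [11]. Gating the gradient can create a suboptimal fixed point when states share parameters [12]. In Proposition 5, the state weighting is correct, the actor is tabular, and one function in the class is uniformly accurate for all policies. Changing only the critic loss removes the failure.

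### 5.2 Softmax representation

For this representation [1, Prop. 6], the critic and the actor respectively solve
$$\min_{f\in\mathcal F}\ \frac1c\,\mathbb E_{\pi_t}\big[(1-c\delta_f)\log(1-c\delta_f)\big],\qquad\max_\pi\ \mathbb E_{\pi_t}\Big[\Big(\bar f_t+\frac1\zeta\Big)\log\pi(a|s)\Big],\tag{5}$$
where $\delta_f:=A^{\pi_t}-\bar f$ and $\zeta$ is as in (2). We use the log-linear actor $\{\pi_{[p]}\}$ and the critic class $\{\omega x:|\omega|\le1\}$. We take $c\le\frac14$, which ensures that the loss is defined on the whole class.

**Proposition 6.** *Replace $\chi$ by $-\chi$ in the instances of Propositions 4 and 5. For the updates (5) with trade-off parameters at most $\frac14$, both lower bounds in Proposition 4 hold. On the instance of Proposition 5, for every $\eta>0$, the return strictly decreases from at least $(1-\varepsilon)H$ to a limit of at most $\varepsilon H$.*

## 6 Discussion

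With an exactly trained critic, the guarantee for decision-aware AC can be improved to convergence without a neighbourhood, at a cost of order $\sigma^2/\varepsilon^3$ iterations. No rule for choosing $c$ reduces this cost in the worst case. The reason is that $c$ controls both the bias of the critic and the largest step of the actor.

Proposition 4 depends on this coupling. It does not cover variants that use different values of $c$ in (1) and (2), or that replace $\zeta$ by $\eta$, as the tabular implementation in [1, App. F] does. Such variants can send the critic's $c$ to zero, which recovers Adv-MSE. Proposition 5 applies to them for every fixed $c$.

Our constants are very large and our instances have many actions, so the results do not contradict the gains observed on small problems in [1]. We leave open a matching upper bound for the softmax representation, and the complexity with a bounded number of actions or with sampled action-values.

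## References

[1] S. Vaswani, A. Kazemi, R. Babanezhad, N. Le Roux. Decision-aware actor-critic with function approximation and theoretical guarantees. NeurIPS, 2023. arXiv:2305.15249.

[2] R. Sutton, D. McAllester, S. Singh, Y. Mansour. Policy gradient methods for reinforcement learning with function approximation. NeurIPS, 1999.

[3] S. Kakade. A natural policy gradient. NeurIPS, 2001.

[4] A. Agarwal, S. Kakade, J. Lee, G. Mahajan. On the theory of policy gradient methods: Optimality, approximation, and distribution shift. JMLR, 2021.

[5] J. Mei et al. Ordering-based conditions for global convergence of policy gradient methods. NeurIPS, 2023. arXiv:2504.02130.

[6] R. Brockett. Control theory and singular Riemannian geometry. In *New Directions in Applied Mathematics*, 1982.

[7] A. Ajalloeian, S. Stich. On the convergence of SGD with biased gradients. arXiv:2008.00051, 2020.

[8] G. Paczolay, M. Papini, A. M. Metelli, I. Harmati, M. Restelli. Sample complexity of variance-reduced policy gradient: Weaker assumptions and lower bounds. arXiv:2610.03165, 2026.

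[9] X. Li, Y. Zhang, N. Jiang. Beyond state-wise mirror descent: Offline policy optimization with parametric policies. arXiv:2602.23811, 2026.

[10] C. Nota, P. Thomas. Is the policy gradient a gradient? AAMAS, 2020. arXiv:1906.07073.

[11] K. Young, R. Sutton. Understanding the pathologies of approximate policy evaluation when combined with greedification in reinforcement learning. arXiv:2010.15268, 2020.

[12] J. Mei, I. Osband. Delightful gradients accelerate corner escape. arXiv:2605.11908, 2026.

[13] S. Kakade, J. Langford. Approximately optimal approximate reinforcement learning. ICML, 2002.

[14] G. Neu, N. Okolo. Efficient global planning in large MDPs via stochastic primal-dual optimization. ALT, 2023.

---

# Supplementary material

## A Proofs for Sec. 3

### A.1 Proof of Proposition 1

The loss is convex in $f$, $\mathcal L_t(f_t)\le\mathcal L_t(0)$ and $\zeta/c\in(0,1)$. Hence $\mathcal L_t(\frac\zeta cf_t)\le\mathcal L_t(0)$.

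Write $Q=Q^{\pi_t}$, and take expectations under $\pi_t$. By Jensen's inequality, $\zeta\,\mathbb E_af_t\le\log\mathbb E_ae^{\zeta f_t}$. Therefore
$$\mathcal L_t\big(\tfrac\zeta cf_t\big)\ge\mathbb E_{\pi_t}Q+\frac1c\,\mathbb E_s\log\frac{\mathbb E_a\,e^{\zeta f_t-cQ}}{\mathbb E_a\,e^{\zeta f_t}}=\mathbb E_{\pi_t}Q-\mathcal E_t(\pi_{t+1}).$$
Since $\mathcal L_t(0)=\mathbb E_{\pi_t}Q-\mathcal E_t(\pi_t)$, the first claim follows.

If the transitions do not depend on the actions, the occupancy $d$ is fixed and $Q^{\pi_t}-r$ depends only on the state. Thus $\mathcal E(\pi):=-\frac1c\mathbb E_{s\sim d}\log\mathbb E_{a\sim\pi}e^{-cr}$ is non-decreasing along the iterates. Hoeffding's lemma and Jensen's inequality give $J/H-c/8\le\mathcal E\le J/H$, which proves the second claim. ∎

### A.2 Proof of Proposition 2

**(a)** In the rotor, $\mathbb E[y\mid k]=0$. Each rotor state therefore has value $\nu H$, and its advantages equal $\nu y$. State $0$ has value $H(1-\mu)p$. This gives the formula for $J$, and shows that $Q^{\pi_{[p]}}-r$ depends only on the state.

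The distribution of the next rotor state is the same from all three rotor states. By (3),
$$d_p(0)=1-\alpha,\qquad d_p(j)=\frac\alpha3\big(1+\gamma\chi(p)\operatorname{Re}z_j(p)\big).\tag{6}$$
It follows that $\|x\|^2=Np(1-p)/n^2$ and $\langle x,Q\rangle=\lambda p(1-p)/n$. The least-squares weight is their ratio $\langle x,Q\rangle/\|x\|^2=\lambda n/N\le1$, and $G=\langle x,Q\rangle^2/\|x\|^2$.

**(b)** Let $n_0=n$ and $n_j=m$ for $j=1,2,3$. Tilting $\pi_{[p]}$ by $e^{c\omega x}$ gives $\pi_{[q]}$, so differentiating (1) yields
$$n\mathcal L'(\omega)=\sum_sd_p(s)\left(\frac{\mathbb E_{a\sim\pi_{[q]}(\cdot|s)}[ke^{-cr}]}{\mathbb E_{a\sim\pi_{[q]}(\cdot|s)}[e^{-cr}]}-n_sp\right).$$
Since $\frac d{dq}\log\pi_{[q]}(a|s)=\frac{k-n_sq}{q(1-q)}$, the ratio equals $n_sq+q(1-q)g_s(q)$. This proves the formula.

The second derivative $\mathcal L''$ is $c$ times an average of variances of $x$ under full-support distributions, so it is positive. Each $g_s$ is bounded on $[0,1]$, being the logarithmic derivative of a positive polynomial. Thus $n\mathcal L'$ tends to $-Np$ as $\omega\to-\infty$ and to $N(1-p)$ as $\omega\to\infty$, and a minimizer exists.

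**(c)** On $[0,1]$, we have $1\ge|z|^2\ge(1+1/m)^{-(m-1)}\ge1/e$ and
$$\frac{z'(p)}{z(p)}=\frac{m-1}{\sqrt m}\cdot\frac{\mathrm i}{1+\mathrm ip/\sqrt m}.$$
Write $z^*$ for the complex conjugate. Since $m\ge6$,
$$|z'|\le\sqrt m,\qquad\operatorname{Im}(z^*z')=|z|^2\operatorname{Im}\frac{z'}z\ge\frac{\sqrt m}{e}\cdot\frac{m-1}{m+1}\ge\frac{\sqrt m}4.\tag{7}$$
Next, use (6), the identity $2\operatorname{Re}z_j\operatorname{Im}z_j'=\operatorname{Im}(z_jz_j'+z_j^*z_j')$ and $\sum_j\xi^j=\sum_j\xi^{2j}=0$. These give
$$\sum_{j=1}^3d_p(j)\operatorname{Im}z_j'(p)=\frac{\alpha\gamma\chi(p)}2\operatorname{Im}\big(z^*z'\big)(p).\tag{8}$$

Let $\kappa:=2\tanh^2(c\nu/2)$, which satisfies $\tau^2/4\le\kappa\le2\tau^2$. By (3),
$$\mathbb E_{a\sim\pi_{[q]}(\cdot|j)}e^{-cr}=e^{-c\nu}\,\frac{1+\cosh c\nu}2\,\big(1+\beta\kappa\operatorname{Im}z_j(q)\big),$$
and hence
$$g_j=\frac{\beta\kappa\operatorname{Im}z_j'}{1+\beta\kappa\operatorname{Im}z_j}.$$
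As $|\beta\kappa\operatorname{Im}z_j|\le2\beta\le\frac12$, we obtain
$$|g_j|\le2\beta\kappa\sqrt m\le\tau^2\sqrt m,\qquad |g_j-\beta\kappa\operatorname{Im}z_j'|\le4\beta^2\kappa\sqrt m.$$
If $|\chi(p)|\ge\frac18$, then (7) and (8) give
$$\operatorname{sign}(\chi(p))\sum_jd_p(j)g_j(p)\ge\alpha\beta\kappa\sqrt m\Big(\frac\gamma{64}-4\beta\Big)=2^{-16}\gamma^2\alpha\kappa\sqrt m.$$
The claim follows from $\kappa\ge\tau^2/4$.

**(d)** Let $w:=n(1-e^{-c/n})$, so that $0<w<\min\{c,n\}$. Then
$$-g_0(q)=\frac{(1-\mu)\,w\,(1-qw/n)^{n-1}}{\mu+(1-\mu)(1-qw/n)^n}\le\frac w{1-qw/n}\le n(e^{c/n}-1).$$
Now let $\mu=\nu^4$ and $q\in[0.1,0.9]$. The middle expression is at most $10w\le10c$, and it is at most $800/\nu$ when $w\le80/\nu$.

When $w>80/\nu$, we instead bound the denominator below by $\mu$. Since $we^{-w/20}$ decreases for $w\ge20$ and $e^{-1/\nu}\le\nu$,
$$-g_0(q)\le\nu^{-4}we^{-w/20}\le\nu^{-4}\,\frac{80}\nu\,e^{-4/\nu}\le\frac{80}\nu.$$
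In all cases, $-g_0(q)\le\min\{10c,800/\nu\}\le800\tau/\nu$. ∎

## B Proofs for Sec. 4

### B.1 Proof of Proposition 3

Lemmas 2 and 3 in App. B.3 give
$$J(\pi_{t+1})-J(\pi_t)\ge\frac{H\zeta}4\Big(G(\pi_t)+\frac{D_t}{\zeta^2}-146\,c^2\sigma_t^4\Big).$$
Summing over $t$ and using $0\le J\le H$ proves the first claim.

For the stated parameters, $\zeta=c/2$ and $146c^2\sigma^4\le\varepsilon^2/2$. Every iteration before the first $\varepsilon$-stationary policy therefore gains at least $Hc\varepsilon^2/16$. There are at most $16/(c\varepsilon^2)$ such iterations, which proves the second claim.

Adv-MSE has $h_{\pi_t}(f_t)=G(\pi_t)\ge0$. By Lemma 2, it gains at least $H\zeta G(\pi_t)/2$ at iteration $t$. It thus needs at most $2/(\zeta\varepsilon^2)$ iterations. ∎

### B.2 Proof of Proposition 4

We take $C=2^{76}$, with no attempt at optimization, and choose
$$m=n=\Big\lfloor\frac1{50\varepsilon^2}\Big\rfloor,\quad\alpha=\frac12,\quad\nu=\frac\sigma4,\quad\mu=\nu^4,\quad\chi(p)=p-\frac13,\quad p_0=\frac12.$$
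Then $N=n$ and $\sqrt n\ge1/(10\varepsilon)$. Define
$$\tau_t:=\min\{c_t\nu,1\},\qquad \tau_*:=\frac{2^{30}}{\nu\sqrt n}.$$
The assumption $\sigma\ge C\varepsilon$ gives $\tau_*<1$, and in particular $\sqrt n>2^{30}/\nu$.

**Step 1: the critic error is small.** The fourth central moment of $\mathrm{Bin}(n,p)$ is at most $n^2$. Hence $\bar x$ has $L^4$ norm at most $n^{-1/2}$ at every state. At state $0$, we have $r=x-(1-o)x$, so the advantage has $L^4$ norm at most $n^{-1/2}+2\mu^{1/4}$. In the rotor, this norm is at most $\nu$. For $|\omega|\le1$ and every $p$, we conclude that
$$\|Q^{\pi_{[p]}}-\omega x\|_{4,\pi_{[p]}}\le2\nu+2n^{-1/2}\le\sigma.$$

**Step 2: the iterates must leave $W:=[0.15,0.8]$.** We have $\lambda\ge0.498$. For $p\in W$, Proposition 2(a) gives $G(\pi_{[p]})>1/(50n)\ge\varepsilon^2$. It also shows that $J(\pi_{[p]})$ is below the supremum by at least $0.2\lambda H>H/11$. Thus $p_T\notin W$.

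If $|\omega_t|\le1$ and $\eta_t\le1$, then by (4) each iteration changes $\operatorname{logit}p_t$ by at most $1/n$. Leaving $W$ requires $|\operatorname{logit}p_t|>1$, so $T\ge n$. This proves (ii).

**Step 3: the steps are short.** Let $p=p_t\in W$ and $\delta:=\max\{\tau_t,\tau_*\}^2/\sqrt n$, so that $\delta<0.05$. We have $800/\nu\le\tau_*\sqrt n$. By Proposition 2(c,d), it follows that $|S(p,q)|\le n\delta$ for all $q\in[0.1,0.9]$.

By Proposition 2(b), $\mathcal L'$ is then negative at $q=p-\delta$ and positive at $q=p+\delta$. The unconstrained minimizer $\omega^\circ$ therefore corresponds to a point $q^\circ$ with $|q^\circ-p|\le\delta$.

For either critic class, $\omega_t$ lies between $0$ and $\omega^\circ$. Since $\zeta_t<c_t$, equation (4) places $p_{t+1}$ between $p$ and $q^\circ$. Hence
$$|p_{t+1}-p_t|\le\frac{\max\{\tau_t,\tau_*\}^2}{\sqrt n}<0.05.\tag{9}$$

**Step 4: the direction of the steps.** By Proposition 2(b), $p_{t+1}-p_t$ has the sign of $-S(p_t,p_t)$.

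If $p_t\in[0.15,0.2]$, then $\chi(p_t)\le-\frac18$. Parts (c) and (d) give $S(p_t,p_t)<0$, so $p_{t+1}>p_t$.

If $p_t\in[0.5,0.8]$ and $\tau_t>\tau_*$, then $\chi(p_t)\ge\frac18$. Using $\gamma\ge\frac12$,
$$S(p_t,p_t)\ge\frac{\tau_t}2\Big(2^{-20}\tau_t\sqrt n-\frac{800}\nu\Big)>0,$$
so $p_{t+1}<p_t$.

**Step 5: counting.** By (9) and the first case of Step 4, the iterates cannot first leave $W$ through its lower end. Let $T'\le T$ be the first exit time, so that $p_{T'}>0.8$. Let $t_0<T'$ be the last earlier time with $p_{t_0}\le\frac12$. Then $p_{t_0+1}<0.55$.

Between times $t_0+1$ and $T'$, the parameter gains more than $\frac14$. By Step 4, each iteration in this period that increases it has $\tau_t\le\tau_*<1$, and therefore
$$c_t\le\tau_*/\nu\le C\varepsilon/\sigma^2.$$
By (9), each such iteration gains at most $\tau_*^2/\sqrt n$. Their number is thus at least
$$\frac{\sqrt n}{4\tau_*^2}=\frac{\nu^2n^{3/2}}{2^{62}}\ge\frac{\sigma^2}{C\varepsilon^3}.$$
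This proves (i) for both critic classes. ∎

### B.3 Helper Lemmas

**Lemma 1.** *Let $u$ be a random variable with $\mathbb Eu=0$ and $|u|\le\frac12$. Write $e^u/\mathbb Ee^u=1+u+R$. Then $\mathbb ER=0$, and*
$$\mathbb E|R|\le1.5\,\mathbb Eu^2,\qquad\mathbb ER^2\le\mathbb Eu^4,\qquad\log\mathbb Ee^u\le0.6\,\mathbb Eu^2.$$

*Proof.* Taking expectations gives $\mathbb ER=0$. Let $Y:=e^u-1-u\in[0,0.6u^2]$. Then $\mathbb Ee^u=1+\mathbb EY$, which gives the last bound, and
$$R=\frac{Y-\mathbb EY-u\,\mathbb EY}{1+\mathbb EY}.$$
Hence $\mathbb E|R|\le2.5\,\mathbb EY$ and $(\mathbb ER^2)^{1/2}\le1.5\,(\mathbb EY^2)^{1/2}$, which give the other two. ∎

In the next two lemmas, $\pi$ has full support, and we omit it from $Q$, $h$, $G$ and the norms.

**Lemma 2 (Actor).** *Let $\mathrm{sp}(f)\le H$, $\zeta\le1/(10H^2)$ and $\pi'\propto\pi e^{\zeta f}$. Then*
$$J(\pi')-J(\pi)\ge\frac{H\zeta}2\Big(h(f)+\frac12\|f\|^2\Big),\qquad\mathbb E_{s\sim d^\pi}\mathrm{KL}\big(\pi'(\cdot|s)\|\pi(\cdot|s)\big)\le\zeta^2\|f\|^2.$$

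*Proof.* Let $d$ and $d'$ be the two occupancies, which have the same support. Set
$$u:=\zeta\bar f,\qquad v(s)^2:=\mathbb E_{a\sim\pi(\cdot|s)}u^2,\qquad M:=\sum_sd(s)v(s)^2=\zeta^2\|f\|^2.$$
Note that $|u|\le0.1$. The performance difference lemma [13] states that
$$J(\pi')-J(\pi)=H\sum_sd'(s)I(s),\qquad I(s):=\sum_a\big(\pi'(a|s)-\pi(a|s)\big)Q(s,a).$$
By Lemma 1, $I(s)=\mathbb E_a[(u+R)(Q-H/2)]$. Since $|Q-H/2|\le H/2$,
$$\sum_sd(s)I(s)\ge\zeta\langle f,Q\rangle-0.75HM,\qquad|I(s)|\le Hv(s)\le0.1H.$$

To replace $d'$ by $d$, we use a standard bound on the divergence between occupancies (see, e.g., [14]). Both satisfy the flow equation with the same term $(1-\gamma)\rho$. Joint convexity, data processing and the chain rule therefore give
$$\mathrm{KL}(d\|d')\le\gamma\,\mathrm{KL}(d\|d')+\gamma\,\mathbb E_{s\sim d}\,\mathrm{KL}\big(\pi(\cdot|s)\|\pi'(\cdot|s)\big).$$
The last divergence equals $\log\mathbb E_ae^u\le0.6\,v(s)^2$. With $\phi:=\sqrt{d'}-\sqrt d$, we get $\sum_s\phi(s)^2\le\mathrm{KL}(d\|d')\le0.6HM$.

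Since $d'-d=2\sqrt d\,\phi+\phi^2$, the Cauchy–Schwarz inequality gives
$$\Big|\sum_s(d'-d)(s)I(s)\Big|\le2\sqrt{0.6HM}\cdot H\sqrt M+0.06H^2M\le1.7H^2M.$$
Combining these bounds,
$$\frac{J(\pi')-J(\pi)}H\ge\zeta\langle f,Q\rangle-2.5H^2\zeta^2\|f\|^2\ge\zeta\langle f,Q\rangle-\frac\zeta4\|f\|^2,$$
which is the first claim.

For the second claim, $\mathrm{KL}(\pi'(\cdot|s)\|\pi(\cdot|s))=\int_0^1\theta\operatorname{Var}_\theta(u)\,d\theta$, where the variance is under the distribution proportional to $\pi e^{\theta u}$. This distribution has density at most $e^{0.1}$ with respect to $\pi$. The integral is thus at most $v(s)^2$. ∎

**Lemma 3 (Critic).** *Let $\mathcal F$ be admissible and $c\le1/(256H)$. Let $f$ minimize the loss $\mathcal L$ in (1) at $\pi$, and set $b:=c\|Q-f\|_4^2$. Then $h(f)\ge G/2-73b^2$.*

*Proof.* Let $\psi$ be any function with $\mathrm{sp}(\psi)\le H$, and apply Lemma 1 at each state to $u=c(\bar\psi-A^\pi)$. The derivative of $\mathcal L$ at $\psi$ in a direction $w$ is
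$$\partial_w\mathcal L(\psi)=\mathbb E_\pi[(1+u+R)\bar w]=c\langle\psi-Q,w\rangle+\mathbb E_\pi[R\bar w].$$
Since $\partial_wh(\psi)=2\langle Q-\psi,w\rangle$, the Cauchy–Schwarz inequality gives
$$\Big|\partial_wh(\psi)+\frac2c\,\partial_w\mathcal L(\psi)\Big|\le2c\,\|Q-\psi\|_4^2\,\|w\|.\tag{10}$$

Let $f^\star$ maximize $h$ over $\mathcal F$. We first bound $\Delta:=\|f^\star-f\|$. Shrinking $f^\star$ cannot increase $h$, so $\langle Q-f^\star,f^\star\rangle\ge0$. This gives $\|f^\star\|^2\le h(f^\star)=G$.

Similarly, shrinking $f$ cannot decrease $\mathcal L$, so $\partial_f\mathcal L(f)\le0$. By (10), $\langle Q-f,f\rangle\ge-b\|f\|$, and hence $G\ge h(f)\ge\|f\|^2-2b\|f\|$. It follows that $\|f\|\le\sqrt G+2b$ and
$$\Delta\le2(\sqrt G+b).$$

We have $\mathrm{sp}(f^\star-f)\le2H$, so $\|f^\star-f\|_4^2\le2H\Delta$. Every $\psi$ on the segment from $f$ to $f^\star$ therefore satisfies $c\|Q-\psi\|_4^2\le2b+4cH\Delta$. We integrate (10) along this segment, which need not lie in $\mathcal F$, and use $\mathcal L(f^\star)\ge\mathcal L(f)$:
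$$G-h(f)\le4b\Delta+8cH\Delta^2\le8b\sqrt G+8b^2+\frac{G+b^2}4.$$
Finally, $8b\sqrt G\le G/4+64b^2$, which completes the proof. ∎

## C Proofs for Sec. 5

### C.1 Proof of Proposition 5

Take $\alpha=\varepsilon/2$, $\nu=\varepsilon/(4H)$, $\mu=0$, $\chi\equiv\frac12$ and $p_0=1-\varepsilon/2$. Choose $m\ge\max\{6,c\}$ large enough that
$$2^{-18}\gamma^2\alpha\tau^2\sqrt m>2c,$$
and let $n=\lceil2m/\varepsilon\rceil$. By Proposition 2(a), $J(\pi_0)\ge(1-\varepsilon/2)^2H\ge(1-\varepsilon)H$.

For any policy $\pi$, the difference $Q^\pi-x$ is constant at state $0$. In the rotor, $Q^\pi\in[0,2\nu H]$ and $x\in[0,m/n]$. Thus $\mathrm{sp}(Q^\pi-x)\le\varepsilon$. Hoeffding's lemma then gives $\mathcal L_t(f_t)\le\mathcal L_t(x)\le c\varepsilon^2/8$.

Since $c\le n$, Proposition 2(d) gives $|g_0|\le2c$. By Proposition 2(c) and the choice of $m$, $S(p,p)>0$ for every $p\in(0,1)$. The selected weight $\omega(p)$ is therefore negative for every $p$. It is also continuous in $p$, because it is the (possibly clipped) zero of a jointly continuous function that is strictly increasing in $\omega$.

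By (4), $p_t$ strictly decreases. A limit in $(0,1)$ would be a zero of $\omega(\cdot)$, so $p_t\to0$. Hence $J(\pi_t)$ decreases to $H\alpha\nu\le\varepsilon H$.

Adv-MSE selects a positive constant weight. MSE selects $\mathbb E_\pi[xQ^\pi]/\mathbb E_\pi[x^2]$, possibly clipped, which is positive and continuous in $p$. In both cases, the same argument shows that $p_t$ strictly increases to $1$. The return increases to $H(1-\alpha+\alpha\nu)\ge(1-\varepsilon)H$. The argument for these limits does not use the value of $p_0$. ∎

### C.2 Proof of Proposition 6

We keep the notation $\chi$ for the original function, so the instance is built from $-\chi$. This change does not affect Proposition 2(a) or the bounds on the critic error. It remains to verify the direction and the length of the steps.

**Direction.** At $\pi_{[p]}$, we have $|A|\le1$ and $|\bar x|\le1$, so $1-c\delta_f\ge\frac12$. The critic loss $\tilde{\mathcal L}(\omega)$ in (5) is thus smooth and strictly convex on $[-1,1]$. By the formula for $\frac d{dq}\log\pi_{[q]}$ in App. A.2,
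$$n\tilde{\mathcal L}'(0)=n\,\mathbb E_{\pi_{[p]}}[\bar x\log(1-cA)]=p(1-p)\sum_sd_p(s)\tilde g_s,$$
where $A=A^{\pi_{[p]}}$ is held fixed in
$$\tilde g_s:=\frac d{dq}\,\mathbb E_{a\sim\pi_{[q]}(\cdot|s)}\log\big(1-cA(s,a)\big)\Big|_{q=p}.$$

At state $0$, the function $k\mapsto\mathbb E[\log(1-cA)\mid k]$ has increments in $[-2c/n,0]$. The derivative of a $\mathrm{Bin}(n,q)$ expectation is $n$ times an average of increments, so $\tilde g_0\in[-2c,0]$.

In the rotor, (3) gives $\tilde g_j=\frac\beta2\log(1-c^2\nu^2)\operatorname{Im}z_j'(p)$. Here $\tau=c\nu$ and $-\log(1-c^2\nu^2)\ge\tau^2$. Applying (7), and (8) with $-\chi$, we find that whenever $|\chi(p)|\ge\frac18$,
$$\operatorname{sign}(\chi(p))\sum_{j=1}^3d_p(j)\tilde g_j\ge2^{-16}\gamma^2\alpha\tau^2\sqrt m.$$
These estimates are at least as strong as those used to determine the sign of $S(p,p)$ in App. B.2 and App. C.1. The conclusions about the sign of $\omega_t$ are therefore unchanged.

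**Length.** We have $\mathbb E_{\pi_{[p]}}[k\bar x]=Np(1-p)/n$. Up to an additive constant, the actor objective at $\pi_{[q]}$ is thus
$$\frac N\zeta\big(p^+\log q+(1-p^+)\log(1-q)\big),\qquad p^+:=p+\frac{\zeta\omega_t\,p(1-p)}n\in(0,1).$$
Its maximizer is $p_{t+1}=p^+$. The step has the sign of $\omega_t$ and length at most $c_t/n$.

On the instance of Proposition 4, $c_t/n=\tau_t/(\nu n)\le\tau_t\tau_*/\sqrt n$. Hence (9) holds, and Step 5 gives the first lower bound. Each step has length at most $1/(4n)$, so leaving $W$ takes at least $n$ iterations. This gives the second lower bound.

On the instance of Proposition 5, the selected weight is negative and continuous in $p$. Thus $p_t$ strictly decreases and has no limit in $(0,1)$. It converges to $0$, and the return decreases to $H\alpha\nu\le\varepsilon H$. ∎
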